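# MODEL MANAGEMENT WITHOUT LOOK-AHEAD FOR MULTIFIDELITY MONTE CARLO ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multifidelity Monte Carlo methods optimize over all models before sampling starts. This work asks what is lost if each input is instead passed from cheap to expensive models, and the decision to continue uses no information on the accuracy of the models ahead. We give an explicit rule that requires the conditional mean and variance of the high-fidelity output, given the outputs computed so far. The resulting estimator is unbiased. Its mean squared error times expected costs is at most twice that of every unbiased algorithm that observes the models in the same order at independent random inputs, even an adaptive one that knows the joint distribution of the outputs. This holds for any number of models and any square-integrable output. If each model supplies the two conditional moments by itself, a random model selection extends the guarantee to competitors that use any models in any order, with a factor that tends to $2e$. Both constants are optimal among rules that manage each input separately without look-ahead. Error indicators that overestimate the conditional variance by at most a factor $\kappa$ multiply the guarantees by $\kappa$. The analysis also gives a necessary and sufficient condition for an infinite hierarchy, evaluated in order, to admit unbiased estimation at the Monte Carlo rate.

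**Key words.** multifidelity, model management, Monte Carlo simulation, error indicators, competitive analysis

**AMS subject classifications.** 65C05, 62L12, 68W27

## 1. Introduction.

Multilevel and multifidelity methods estimate the mean of an expensive model by moving most evaluations to cheaper models [6, 16]. The multifidelity Monte Carlo (MFMC) method of Peherstorfer, Willcox, and Gunzburger [16] evaluates each model on an initial segment of one list of random inputs. The lengths of the segments solve an optimization problem that involves all costs and correlations. The analysis in [16, section 3.3] emphasizes that a model cannot be judged in isolation. In particular, the number of samples that it deserves depends on its own accuracy and on that of its neighbor.

The nested samples of MFMC also admit a sequential reading: each input climbs from the cheapest model toward the most expensive one and is abandoned somewhere on the way. During the climb one often has an indicator of the current error, such as a residual. It is much harder to know how much of this error the next model will remove, or whether the next model will merely reveal that a later one is needed. We ask how well the models can be managed without this look-ahead.

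We show that the loss is a factor of two. Let $w_i$ be the costs of model $i$, and let $R_{i-1}$ be the conditional variance of the high-fidelity output before model $i$ is evaluated. Our rule gives model $i$ the input-dependent sample size

$$
m_i\ \propto\ \Big(\frac{w_1}{R_0}+\frac{w_2}{R_1}+\dots+\frac{w_i}{R_{i-1}}\Big)^{-1/2}. \tag{1.1}
$$

On every problem, this rule is within a factor $2$ of the best unbiased algorithm with nested evaluations (Theorem 3.4). For models that report the conditional mean and variance by themselves, a random selection based on costs alone is within a factor arbitrarily close to $2e$ of the best unbiased algorithm with unrestricted evaluations (Theorem 3.6). No rule that manages each input separately without look-ahead has smaller constants (Theorem 3.7). Throughout, algorithms observe model outputs at independent random inputs, and costs are measured in expectation.

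Several optimality results are available when the samples are prescribed in advance. Approximate control variates [11] generalize MFMC, and the multilevel best linear unbiased estimator [20] is optimal among linear unbiased estimators; see [4] for a minimax formulation with known covariance. Optimal deterministic truncation probabilities for nested estimators are computed in [18, 13]. For two models, sampling that depends on the cheap output goes back to Neyman [15] and is optimized in [23, 1, 17]. For many stages, random state-dependent stopping is known to preserve unbiasedness [8], and adaptive refinement improves the complexity of estimating probabilities [5, 12]. To our knowledge, no earlier rule without look-ahead has a constant-factor guarantee against adaptive algorithms for an arbitrary number of models. The gain of (1.1) over all unbiased estimators with prescribed samples is unbounded (section 4.1).

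The closest precursor of (1.1) is Kahalé's deterministic choice $m_i\propto(R_{i-1}/(w_1+\dots+w_i))^{1/2}$, for which he proves an upper bound [13, Proposition 2.5 of the arXiv version]. With conditional variances, that choice and Neyman's can both lose an unbounded factor (section 3.5). The form of our estimator is known: it is an augmented inverse probability weighted estimator [19], or a coupled-sum estimator [18], stratified as in [21]. Square roots of running sums are familiar as step sizes in online learning [2]. The random geometric grid and its constant $e$ come from online bidding [3]. Our lower bounds use sequential Cramér–Rao and van Trees arguments [22, 7]. The new elements are the rule (1.1), the perturbation that certifies it, and the sharp constants.

Section 2 introduces the models and the competing algorithms. Section 3 derives the rule and its guarantees. Section 4 treats multilevel hierarchies and models with random runtimes, and section 5 concludes.

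## 2. Problem setup.

Section 2.1 defines the models and their error indicators. Section 2.2 states the benchmarks.

### 2.1. Models.

Let $Z$ be a random input and $f=f(Z)\in\mathbb R^q$ a nonconstant, square-integrable high-fidelity output. We wish to estimate $s=\mathbb E[f]$. The Euclidean norm is denoted by $|\cdot|$.

There are $k\le\infty$ models. Model $i$ returns $X_i=X_i(Z)$ at costs $w_i>0$, where $X_i$ may include by-products such as residuals. The models are numbered in the order of evaluation, which reverses the numbering of [16]. Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$, with $\mathcal F_0$ trivial. We assume that $f$ is $\mathcal F_k$-measurable. If $k=\infty$, then $\mathcal F_k$ is generated by all outputs and we assume $\inf_i w_i>0$. Set

$$
M_i=\mathbb E[f\mid\mathcal F_i],\qquad R_i=\mathbb E\big[|f-M_i|^2\mid\mathcal F_i\big],\qquad \Delta_i=M_i-M_{i-1}.
$$

After model $i$, our method uses a prediction $g_i$ and an error indicator $\eta_i\ge0$. Both are $\mathcal F_i$-measurable and satisfy, for a constant $\kappa\ge1$,

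$$
\mathbb E\big[|f-g_i|^2\mid\mathcal F_i\big]\le\eta_i^2\le\kappa R_i,\qquad 0\le i<k. \tag{2.1}
$$

If $k$ is finite, then $g_k=f$. We put $g_0=s$; this value appears only in the analysis. The choice $g_i=M_i$, $\eta_i^2=R_i$ gives $\kappa=1$.

### 2.2. Problem formulation.

An *algorithm* has a random seed and a finite supply $z_1,\dots,z_N$ of independent copies of $Z$, where $N$ is arbitrary. It evaluates models at these inputs, each pair at most once, choosing each evaluation from the seed and all outputs seen so far. It stops almost surely and returns an estimate $\hat s$. It sees the inputs only through the models, but it may depend in any way on the joint distribution of $f,X_1,X_2,\dots$. It is *nested* if it evaluates model $i$ at an input only after models $1,\dots,i-1$.

Let $\mathcal P_\delta$ be the set of input distributions whose density with respect to the given one lies in $[1-\delta,1+\delta]$. An algorithm is *unbiased* if, for some $\delta>0$, the mean of $\hat s$ equals the mean of $f$ under every distribution in $\mathcal P_\delta$. This excludes the algorithm that simply returns $s$. The estimators of [16, 11, 20, 18] are unbiased in this sense.

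Write $\operatorname{MSE}(\hat s)=\mathbb E|\hat s-s|^2$, and let $c(\hat s)$ be the expected costs. Following [10], we compare algorithms by

$$
W(\hat s)=\operatorname{MSE}(\hat s)\,c(\hat s).
$$

Let $W_{\rm all}$ be the infimum of $W$ over unbiased algorithms, and $W_{\rm nest}$ the infimum over nested unbiased algorithms. Our goal is to come within a constant factor of these benchmarks on every problem.

## 3. Multifidelity Monte Carlo without look-ahead.

Section 3.1 lets the sample sizes of MFMC depend on the outputs. Section 3.2 chooses them and proves the factor $2$, which section 3.3 discusses. Section 3.4 adds model selection, section 3.5 shows that the constants are optimal, and section 3.6 summarizes the procedure.

### 3.1. Estimator.

Let $n\in\mathbb N$ and $n=m_1\ge m_2\ge\dots\ge0$, where each $m_i$ is $\mathcal F_{i-1}$-measurable. For $j=1,\dots,n$, draw an input $z_j$ and a number $u_j$ uniform on $(j-1,j)$, all independently. Evaluate model $i$ at $z_j$ if and only if $u_j<m_i(z_j)$, and return

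$$
\hat s=\frac1n\sum_{j=1}^n g_1(z_j)+\sum_{i=2}^k\ \sum_{j:\,u_j<m_i(z_j)}\frac{g_i(z_j)-g_{i-1}(z_j)}{m_i(z_j)}. \tag{3.1}
$$

This is a nested algorithm. If the $m_i$ are constant integers and $g_i$ is a multiple of the $i$th output, then (3.1) is the MFMC estimator.

**Lemma 3.1.** *Let the $g_i$ be integrable, and let $g_{i-1}=f$ almost surely on $\{m_i=0<m_{i-1}\}$. Then, with $1/m_0=0$,*

$$
c(\hat s)=\mathbb E\sum_i w_im_i,\qquad
\operatorname{MSE}(\hat s)\le\mathbb E\sum_{i:\,m_i>0}\Big(\frac1{m_i}-\frac1{m_{i-1}}\Big)|f-g_{i-1}|^2, \tag{3.2}
$$

*and $\hat s$ is unbiased. For $k=\infty$, we assume that both right-hand sides are finite.*

*Proof.* For nonnegative or integrable $\phi$,

$$
\sum_j\mathbb E\,\phi(u_j,z_j)=\mathbb E\int_0^n\phi(u,Z)\,du.
$$

This gives the costs. Let $k$ be finite, let $\zeta$ be the last index with $m_\zeta>0$, and set $D_i=g_i-g_{i-1}$. Then $g_\zeta=f$ and

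$$
\hat s-s=\sum_jY(u_j,z_j),\qquad Y(u,Z)=\sum_{i\le\zeta}\mathbf 1\{u<m_i\}\frac{D_i}{m_i}.
$$

We have $\int_0^nY\,du=f-s$ almost surely, so $\hat s$ is unbiased under every distribution with bounded density. Moreover,

$$
\int_0^n|Y|^2du=\sum_{i,l\le\zeta}\frac{\langle D_i,D_l\rangle}{m_{\min(i,l)}}
=\sum_{i\le\zeta}\Big(\frac1{m_i}-\frac1{m_{i-1}}\Big)\Big|\sum_{l=i}^\zeta D_l\Big|^2 .
$$

The inner sum is $f-g_{i-1}$. The terms $Y(u_j,z_j)$ are independent, so the variance of their sum is at most the sum of their second moments. This proves (3.2).

For $k=\infty$, let $\hat s_r$ be (3.1) truncated at $i=r$, with $f$ in place of $g_r$. By the calculation above, each $\hat s_r$ has the correct mean and obeys the bound in (3.2). Finite costs imply finitely many evaluations, so almost surely $\hat s_r=\hat s$ for all large $r$. Fatou's lemma gives the bound for $\hat s$. The sequence $\hat s_r$ is bounded in $L^2$ under every distribution with bounded density, so its means converge as well. ∎

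### 3.2. Number of model evaluations.

We choose

$$
\hat S_i=\sum_{l=1}^i\frac{w_l}{\eta_{l-1}^2},\qquad m_i=\frac{\lambda}{\sqrt{\hat S_i}},\qquad\lambda=\frac{n\sqrt{w_1}}{\eta_0}. \tag{3.3}
$$

These sample sizes are automatically nonincreasing, so no condition like [16, (3.12)] is needed. They do not change if all indicators are multiplied by one constant.

For a vector $\boldsymbol v$ with positive components, define

$$
S_i=\sum_{l=1}^i\frac{v_l}{R_{l-1}},\qquad
H(\boldsymbol v)=\mathbb E\sum_{i=1}^k\frac{v_i}{\sqrt{S_i}+\sqrt{S_{i-1}}}, \tag{3.4}
$$

with $S_0=0$. On $\{R_{i-1}=0\}$ we have $S_i=\infty$, and $R_l=0$ and $\Delta_l=0$ for all $l\ge i$. Terms with $S_i=\infty$ count as zero, here and below.

We say that an algorithm *pays* $\boldsymbol v$ if it spends at least $v_1+\dots+v_\tau$ on each input, where $\tau$ is the highest index evaluated at that input. Nested algorithms pay $\boldsymbol w$. Lemmas 3.2 and 3.3 show that $H^2$ is a lower bound, and Theorem 3.4 compares the rule (3.3) with it.

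**Lemma 3.2.** *For every finite stopping time $\tau$ of $(\mathcal F_i)$,*

$$
\mathbb E\sum_i\sqrt{S_i}\,|\Delta_i|^2=H(\boldsymbol v),\qquad
\mathbb E\sum_{i\le\tau}S_i|\Delta_i|^2\le\mathbb E\sum_{i\le\tau}v_i. \tag{3.5}
$$

*Proof.* Orthogonality of martingale increments gives $R_{l-1}=\mathbb E[\sum_{i\ge l}|\Delta_i|^2\mid\mathcal F_{l-1}]$. For nonnegative $\mathcal F_{l-1}$-measurable $a_l$, Tonelli's theorem therefore yields

$$
\mathbb E\sum_i|\Delta_i|^2\sum_{l\le i}a_l=\mathbb E\sum_la_lR_{l-1}. \tag{3.6}
$$

We apply this twice, each time with $a_l=0$ on $\{R_{l-1}=0\}$. The choice $a_l=\sqrt{S_l}-\sqrt{S_{l-1}}$ gives the identity, because $R_{l-1}(S_l-S_{l-1})=v_l$. The choice $a_l=\mathbf 1\{\tau\ge l\}v_l/R_{l-1}$ gives the inequality, after the terms with $i>\tau$ are dropped from the left-hand side. ∎

**Lemma 3.3.** *Every unbiased algorithm that pays $\boldsymbol v$ has $W(\hat s)\ge H(\boldsymbol v)^2$. Further, let $\delta>0$, and let $\hat s_p$ be possibly biased algorithms that pay $\boldsymbol v$ and have expected costs at most $p$ throughout $\mathcal P_\delta$. Then*

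$$
\liminf_{p\to\infty}\ p\,\sup_{\mathcal P_\delta}\operatorname{MSE}(\hat s_p)\ge H(\boldsymbol v)^2. \tag{3.7}
$$

*Proof.* We perturb the input distribution in the direction $\sum_i\sqrt{S_i}\Delta_i$, suitably truncated. For $r\in\mathbb N$, let $\Pi_r$ be the projection onto the ball of radius $r$, and set

$$
d_i=\Pi_r(\sqrt{S_i}\Delta_i)-\mathbb E\big[\Pi_r(\sqrt{S_i}\Delta_i)\mid\mathcal F_{i-1}\big],\qquad h=\sum_{i\le\min(r,k)}d_i .
$$

Then $h$ is bounded and has mean zero. Let $h_i=\mathbb E[h\mid\mathcal F_i]$. Projecting and centering do not increase conditional second moments, so Lemma 3.2 gives

$$
\mathbb E|h_\tau|^2\le\mathbb E\sum_{i\le\tau}S_i|\Delta_i|^2\le\mathbb E\sum_{i\le\tau}v_i \tag{3.8}
$$

for every finite stopping time $\tau$. By monotone convergence and Lemma 3.2,

$$
B:=\mathbb E\langle h,f\rangle=\sum_{i\le\min(r,k)}\mathbb E\big\langle\Pi_r(\sqrt{S_i}\Delta_i),\Delta_i\big\rangle\ \longrightarrow\ H(\boldsymbol v)\qquad(r\to\infty).
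$$

By Lemma A.1, the highest index evaluated at one input is a stopping time once the seed and the other inputs are fixed. Summing (3.8) over the inputs and using Lemma A.1(a) gives $B^2\le W(\hat s)$. Letting $r\to\infty$ proves the first claim.

For $0<\delta'<\min(\delta,1)$, Lemma A.1(b) bounds the left-hand side of (3.7) from below by $(1-\delta')^2B^2$. Let $\delta'\to0$ and $r\to\infty$. ∎

**Theorem 3.4.** *Assume (2.1) and $H=H(\boldsymbol w)<\infty$; the latter always holds for finite $k$. For every $n\in\mathbb N$, the estimator (3.1) with sample sizes (3.3) is unbiased and satisfies*

$$
\operatorname{MSE}(\hat s)\le\frac{\sqrt\kappa\,H}{\lambda},\qquad c(\hat s)\le2\sqrt\kappa\,\lambda H. \tag{3.9}
$$

*Moreover $H^2\le W_{\rm nest}\le 2H^2$, and*

$$
W(\hat s)\le2\kappa\,W_{\rm nest},\qquad W(\hat s)\le2\kappa\omega\,W_{\rm all},\qquad\text{where }\ \omega=\sup_i\frac{w_1+\dots+w_i}{w_i}. \tag{3.10}
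$$

*The second bound assumes $\omega<\infty$. If $H=\infty$, then $W_{\rm nest}=\infty$, and also $W_{\rm all}=\infty$ when $\omega<\infty$.*

*Proof.* The $i$th term of $H$ is at most $\mathbb E\sqrt{w_iR_{i-1}}$, so $H$ is finite for finite $k$. Define $\hat H$ as in (3.4), with $\boldsymbol v=\boldsymbol w$ and $\hat S_i$ in place of $S_i$. By (2.1), $\hat S_i\ge S_i/\kappa$, and hence $\hat H\le\sqrt\kappa H$.

On $\{m_i=0<m_{i-1}\}$ we have $\eta_{i-1}=0$, and therefore $g_{i-1}=f$. Since $m_i$ and $m_{i-1}$ are $\mathcal F_{i-1}$-measurable, (2.1) bounds the error term in (3.2) by

$$
\frac1\lambda\,\mathbb E\sum_{i:\,m_i>0}\eta_{i-1}^2\Big(\sqrt{\hat S_i}-\sqrt{\hat S_{i-1}}\Big)=\frac{\hat H}{\lambda}.
$$

The costs are $\lambda\,\mathbb E\sum_iw_i\hat S_i^{-1/2}\le2\lambda\hat H$, because $\hat S_{i-1}\le\hat S_i$. Lemma 3.1 now gives unbiasedness and (3.9). The case $\kappa=1$ gives $W_{\rm nest}\le2H^2$.

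Nested algorithms pay $\boldsymbol w$, so $W_{\rm nest}\ge H^2$ by Lemma 3.3. An arbitrary algorithm spends at least $w_\tau$ on an input with highest index $\tau$, so it pays $\boldsymbol w/\omega$. Hence $W_{\rm all}\ge H(\boldsymbol w/\omega)^2=H^2/\omega$. These two lower bounds also hold if $H=\infty$. ∎

### 3.3. Discussion.

The guarantee holds for each problem and each $n$. By (3.7), allowing bias does not improve the lower bound in the local minimax sense. For the costs of the plate and reactor models in [16, Table 1], $\omega$ is about $1.33$ and $1.44$. With these costs, the rule is within a factor $3\kappa$ of $W_{\rm all}$.

The constant improves for well-separated models. If $w_i\ge\varrho w_{i-1}$ and the indicators do not increase with $i$, then $\hat S_i\ge\varrho\hat S_{i-1}$. The cost estimate in the proof then holds with $1+\varrho^{-1/2}$ in place of $2$.

The next corollary identifies what is gained by looking at the outputs.

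**Corollary 3.5.** *With $a_i=\sqrt{w_i}\;\mathbb E\sqrt{R_{i-1}}$,*

$$
\frac12\sum_ia_i^2\le H(\boldsymbol w)^2\le\Big(\sum_ia_i\Big)^2. \tag{3.11}
$$

*If the costs are nondecreasing, every unbiased algorithm that fixes its evaluations before seeing any output has*

$$
W(\hat s)\ge\sup_i\,w_i\,\mathbb E[R_{i-1}]. \tag{3.12}
$$

*Proof.* The upper bound in (3.11) follows from $S_i\ge w_i/R_{i-1}$. Since $S_i$ is nondecreasing in $i$, (3.5) gives $\mathbb E[\sqrt{S_i}R_{i-1}]\le H$. The Cauchy–Schwarz inequality then gives $a_i^2\le H\,\mathbb E[w_i/\sqrt{S_i}]$, and the sum over $i$ is at most $2H^2$.

For (3.12), let $\phi=\Pi_r(f-M_{i-1})$ and $h=\phi-\mathbb E[\phi\mid\mathcal F_{i-1}]$. Then $h_l=0$ for $l<i$, and $\mathbb E|h|^2\le\mathbb ER_{i-1}$. The highest index $\tau_j$ evaluated at $z_j$ is independent of $z_j$, so

$$
\sum_j\mathbb E|h_{\tau_j}(z_j)|^2\le\mathbb E[R_{i-1}]\sum_j\mathbb P(\tau_j\ge i)\le\mathbb E[R_{i-1}]\,\frac{c(\hat s)}{w_i}.
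$$

As $r\to\infty$, $\mathbb E\langle h,f\rangle\to\mathbb ER_{i-1}$. Lemma A.1(a) completes the proof. ∎

Thus estimators with prescribed samples are limited by the mean of the conditional variance. The rule (3.3) is governed by the squared mean of the conditional standard deviation, which can be far smaller.

### 3.4. Model selection.

If many models have similar costs, then $\omega$ is large and some models should be skipped. The selection in [16, Algorithm 1] searches over subsets using the correlations. We select from the costs alone.

Let $w_1<w_2<\cdots$, with $w_i\to\infty$ if $k=\infty$, and put $w_0=0$. For $t>0$, let $\iota(t)=\max\{i:w_i\le t\}$. Draw $U$ uniformly from $(0,1)$ and form the grid $G=\{e^{U+l}:l\in\mathbb Z\}$. Let $0=i_0<i_1<i_2<\cdots$ be the values of $\iota$ on $G$. For finite $k$, the last of them is $k$. Given $n\in\mathbb N$, apply (3.1) and (3.3) to the models $i_1,i_2,\dots$ with

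$$
n_U=\Big\lceil n\sqrt{e\,w_1/w_{i_1}}\,\Big\rceil
$$

inputs.

**Theorem 3.6.** *Let the costs be as above and let $W_{\rm all}<\infty$. Assume that (2.1) holds with $g_i$ and $\eta_i$ functions of $X_i$ alone. Then the estimator with random model selection is unbiased and*

$$
W(\hat s)\le2e\,\kappa\Big(1+\frac1n\Big)W_{\rm all}.
$$

*Proof.* Set $v_i=w_i-w_{i-1}$, and let $S_i$ be as in (3.4). Every algorithm pays $\boldsymbol v$, so $H(\boldsymbol v)^2\le W_{\rm all}$ by Lemma 3.3.

Fix $U$. Let $S^U_l$ and $H_U$ be the quantities (3.4) for the filtration $(\mathcal F_{i_l})_l$ and the costs $(w_{i_l})_l$. Define $l(i)$ by $i_{l(i)-1}<i\le i_{l(i)}$. Since $S^U_l$ is $\mathcal F_{i_{l-1}}$-measurable, Lemma 3.2 and orthogonality give

$$
H_U=\mathbb E\sum_l\sqrt{S_l^U}\,|M_{i_l}-M_{i_{l-1}}|^2=\mathbb E\sum_i\sqrt{S^U_{l(i)}}\,|\Delta_i|^2. \tag{3.13}
$$

Let $b_l$ be the largest grid point with $\iota(b_l)=i_{l-1}$. Then $\iota(eb_l)=i_l$, so $w_{i_l}\le eb_l$. For $l\le l(i)$, the points $b_l$ are distinct and smaller than $w_i$. Therefore

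$$
S^U_{l(i)}=\sum_{l\le l(i)}\frac{w_{i_l}}{R_{i_{l-1}}}\le\sum_{b\in G,\ b<w_i}\frac{e\,b}{R_{\iota(b)}}.
$$

The grid has mean measure $dt/t$. Averaging over $U$ with the input fixed gives

$$
\mathbb E_U\,S^U_{l(i)}\le e\int_0^{w_i}\frac{dt}{R_{\iota(t)}}=e\,S_i.
$$

With (3.13), Jensen's inequality, and (3.5), we obtain $\mathbb E_UH_U\le\sqrt e\,H(\boldsymbol v)$.

Let $\lambda=n\sqrt{ew_1}/\eta_0$. Since $w_{i_1}\le eb_1<ew_1$, the scale $n_U\sqrt{w_{i_1}}/\eta_0$ lies between $\lambda$ and $(1+1/n)\lambda$. The proof of (3.9) applies to the filtration $(\mathcal F_{i_l})_l$, and by assumption the estimator needs no skipped output. It is therefore unbiased given $U$, and averaging (3.9) over $U$ yields

$$
\operatorname{MSE}(\hat s)\le\frac{\sqrt{e\kappa}\,H(\boldsymbol v)}{\lambda},\qquad c(\hat s)\le2\sqrt{e\kappa}\Big(1+\frac1n\Big)\lambda H(\boldsymbol v).
$$

Multiplying the two bounds proves the theorem. ∎

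### 3.5. Optimality of the constants.

A *causal rule* for given costs consists of finitely many inputs and one strategy for each. A strategy stops or names the next model as a function of the seed and of the values $(X_i,M_i,R_i)$ of the models already evaluated at its own input. The strategies may differ, may share the seed, and may depend on $R_0$ and on all costs. They do not otherwise depend on the problem. Any estimator may be applied to the collected outputs, including one tailored to the problem. With $\eta_i^2=R_i$, the rules of Theorems 3.4 and 3.6 are causal.

**Theorem 3.7.**

(a) *For every $\Gamma<2$ there is a finite cost vector such that, for each nested causal rule, some problem forces $W(\hat s)>\Gamma W_{\rm nest}$ for all unbiased estimators based on that rule.*

(b) *For every $\Gamma<2e$ there is a finite, strictly increasing cost vector such that, for each causal rule, some problem forces $W(\hat s)>\Gamma W_{\rm all}$ for all unbiased estimators based on that rule.*

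*In both cases $f$ is scalar and model $i$ returns the pair $(M_i,R_i)$.*

*Proof.* In case (a), let $\beta=L=1$. In case (b), choose $\beta\in(0,e)$ with $\Gamma<2\beta$, and take $L$ from Lemma A.2. The conclusion of that lemma holds trivially in case (a). By increasing $\Gamma$, we may assume $\alpha:=\beta/\Gamma\in(1/2,1]$. Choose an integer $T\ge2$ with

$$
T^{\alpha-1/2}>4\Gamma(1+L). \tag{3.14}
$$

Let $Q=1$ in case (a) and $Q=TL$ in case (b). The models are the pairs $(l,b)$ with $1\le l\le T$ and $1\le b\le L$, ordered lexicographically, with costs $bQ^{l-1}$. Write $W_*$ for the benchmark of the case at hand.

*Step 1: test problems.* Fix $t\le T$, thresholds $x_1,\dots,x_t\in\{1,\dots,L\}$, and $\varepsilon\in(0,1]$. Put $y_t=x_1+\dots+x_t$. For $l\le t$, a model *clears stage* $l$ if it is $(l,x_l)$ or a later model.

The input has three independent components: a uniform sign $\xi$; a type, which is *hard* with probability $\varepsilon$ and *easy* otherwise; and a depth $D\in\{0,\dots,t-1\}$ with $\mathbb P(D\ge d)=Q^{-d}$ for $d<t$. Let

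$$
f=\xi\quad\text{(easy)},\qquad f=\xi\,Q^{(t-1)/2}\,\mathbf 1\{D=t-1\}\quad\text{(hard)}.
$$

A model that clears exactly $d$ stages returns $(f,0)$ if the input is easy or $d=t$. Otherwise it returns $(0,Q^d\mathbf 1\{D\ge d\})$. This pair equals $(M_i,R_i)$. We always have $s=0$ and $R_0=1$.

Evaluating $(1,x_1),(2,x_2),\dots$ until $f$ is known has expected costs $y_t$ on a hard input. Plain Monte Carlo therefore gives the first of the bounds

$$
W_*\le y_t\quad\text{if }\varepsilon=1,\qquad\qquad W_*\le4\quad\text{if }\varepsilon=y_t^{-1/2}. \tag{3.15}
$$

For the second, evaluate $(1,1)$ at $n$ inputs, and continue along the same models with sample size $n/\sqrt{y_t}$ while $f$ is unknown. Lemma 3.1 with $g_i=M_i$ gives an MSE of at most $2/n$ and costs of at most $2n$. Both algorithms are nested when $L=1$.

*Step 2: accounting for a causal rule.* The *run* of a strategy is the sequence of models that it evaluates on a hard input with $D=t-1$. For $l\le t$, consider the part of the run up to and including the first model that clears stage $l$, or the whole run if there is none. This part depends only on the seed and on $x_1,\dots,x_l$.

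An evaluation made when $d<t$ stages have been cleared is also made on every hard input with $D\ge d$. We therefore weight its costs by $Q^{-d}$. Define three expectations over the seed:

- $A_l$, the weighted costs of these parts, summed over the strategies;
- $\mu_l$, the number of runs that clear stage $l$;
- $n_0$, the number of strategies that evaluate at least one model.

Then $A_l$ is nondecreasing, $A_1\ge n_0$, and every unbiased estimator satisfies

$$
c(\hat s)\ge\varepsilon A_t,\qquad\operatorname{MSE}(\hat s)\ge\frac1{n_0},\qquad\operatorname{MSE}(\hat s)\ge\frac1{\mu_t}\quad\text{if }\varepsilon=1. \tag{3.16}
$$

The error bounds are Lemma A.1(a) with $h=f$. Indeed, $\sum_j\mathbb E\,M_{\tau_j}(z_j)^2$ is at most $n_0$, and it equals $\mu_t$ if $\varepsilon=1$.

In case (b), a run may evaluate $(l,b)$ when only $d\le l-2$ stages have been cleared. The weighted costs of this evaluation are at least $Q=TL$. For accounting purposes, replace the first such evaluation and the rest of the run by $(d+1,L),(d+2,L),\dots$, each of which has weighted costs $L$. This increases no $A_l$ and decreases no $\mu_l$. It preserves (3.16), the bound $A_1\ge n_0$, and the stated dependence on the thresholds. We may thus assume that stages are cleared one at a time, as is automatic in case (a).

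*Step 3: choice of the thresholds.* Suppose that on every test problem the rule admits an unbiased estimator with $W\le\Gamma W_*$. Then $n_0>0$ by (3.16). Set $x_1=1$, and suppose that $x_1,\dots,x_{l-1}$ have been chosen.

Let $\mu$ be the value of $\mu_l$ for $x_l=L$. Applying (3.15) and (3.16) with $t=l$, $x_l=L$, and $\varepsilon=1$ gives

$$
\mu\ge\frac{A_{l-1}}{\Gamma\,(y_{l-1}+L)}.
$$

When $x_l=L$, each run that clears stage $l$ tries models $(l,b_1),(l,b_2),\dots$, ending with $(l,L)$. Their weighted costs are $b_1,b_2,\dots$. For any other threshold $x_l$, the run tries the same models up to the first with $b\ge x_l$, because the earlier answers are the same. Apply Lemma A.2 to these runs, whose expected number is $\mu$. It provides a threshold $x_l$ with $A_l-A_{l-1}\ge\beta\mu x_l$. Since $\alpha\le1$,

$$
\frac{A_l}{A_{l-1}}\ge1+\frac{\alpha\,x_l}{y_{l-1}+L}\ge\Big(\frac{y_l+L}{y_{l-1}+L}\Big)^{\alpha}.
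$$

Multiplying over $l=2,\dots,T$ gives $A_T\ge n_0\,y_T^\alpha/(1+L)$.

Finally, take $t=T$ and $\varepsilon=y_T^{-1/2}$. By (3.15) and (3.16), $A_T\le4\Gamma n_0\sqrt{y_T}$. Hence $y_T^{\alpha-1/2}\le4\Gamma(1+L)$. Since $y_T\ge T$, this contradicts (3.14). ∎

The test problems also show why (1.1) sums the ratios. Take $L=1$, $Q=2$, $t=T=k$, and $\varepsilon=k^{-1/2}$. Then $R_{i-1}=w_i$ as long as $f$ is unknown. Sample sizes proportional to $(R_{i-1}/w_i)^{1/2}$, or to $(R_{i-1}/(w_1+\dots+w_i))^{1/2}$, stay above $n/\sqrt2$ on such inputs. They give $W\ge\sqrt{k/2}$, whereas $W_{\rm nest}\le4$.

### 3.6. Practical considerations and computational procedure.

Algorithm 1 implements (3.1) and (3.3). The inputs can be processed in parallel without communication.

**Algorithm 1.** Multifidelity Monte Carlo without look-ahead.

1. Set $\lambda=n\sqrt{w_1}/\eta_0$ and $\hat s=0$.
2. For $j=1,\dots,n$, draw $z_j$ and $u_j$, and set $S=0$, $g=0$, $\eta=\eta_0$. For $i=1,\dots,k$:
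   - If $\eta=0$, go to the next input.
   - Add $w_i/\eta^2$ to $S$. If $u_j^2S\ge\lambda^2$, go to the next input.
   - Evaluate model $i$ at $z_j$ and add $\sqrt S\,(g_i-g)/\lambda$ to $\hat s$.
   - If $i<k$, set $g=g_i$ and $\eta=\eta_i$.
3. Return $\hat s$.

For finite $k$, Lemma 3.1 shows that arbitrary positive indicators and integrable predictions give an unbiased result. Condition (2.1) is needed only for efficiency. The factor $\kappa$ reflects both a pessimistic indicator and a prediction that fails to use information present in the outputs, and it can be large.

The expected costs are proportional to $n$, but their value is not known beforehand. Increasing $n$ only adds evaluations, so earlier work can be kept. Choosing $n$ from the realized costs may introduce a bias, as in other budget-constrained simulations [9].

## 4. Examples.

We apply the results to two analytic examples. No numerical experiments are reported.

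### 4.1. Multilevel hierarchies.

Let $k=\infty$, and suppose that for positive rates $\alpha,\beta,\gamma$,

$$
w_i=2^{\gamma i},\qquad\mathbb E\sqrt{R_i}\asymp2^{-\alpha i},\qquad\mathbb ER_i\asymp2^{-\beta i}.
$$

Here $\omega<\infty$, and $\beta\le2\alpha$ by Jensen's inequality. By (3.11), $H$ is finite if and only if $2\alpha>\gamma$. Theorem 3.4 therefore shows that an unbiased algorithm with MSE of order $1/p$ at expected costs $p$ exists **if and only if $2\alpha>\gamma$**. Under (2.1), Algorithm 1 attains this order without knowing the rates. If $2\alpha\le\gamma$, then (3.7) shows that biased algorithms also miss this order uniformly over any $\mathcal P_\delta$.

The classical multilevel condition [6, 18] is $\beta>\gamma$. In the range $\beta<\gamma<2\alpha$, (3.12) rules out every unbiased algorithm with prescribed samples. If the hierarchy is cut off by letting model $k$ return $f$, then Algorithm 1 beats all such algorithms, including those of [16, 11, 20], by at least a constant times $2^{(\gamma-\beta)k}$.

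This range is not empty. Let $f$ be a random sign that is revealed at an independent random level and is still hidden after model $i$ with probability $2^{-\beta i}$. Then $\alpha=\beta$. Gains of this kind were obtained for probabilities in [5, 12]. The condition $H<\infty$ decides when the Monte Carlo rate is attainable for any output.

### 4.2. A model with random runtime.

The reactor simulation in [16, section 4.2] runs until a steady state or an oscillation is detected, so its runtime depends on the input. Consider a single model that takes a random number $T\in\mathbb N$ of time steps and reveals nothing before it finishes. Regard step $i$ as model $i$, with $w_i=1$. Algorithms are then necessarily nested.

Use the prediction $0$ and a constant indicator until the run finishes, and the prediction $f$ with indicator $0$ afterward. Algorithm 1 gives run $j$ the time limit $n^2/u_j^2$ and returns

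$$
\hat s=\frac1n\sum_{j=1}^n\sqrt{T_j}\,f(z_j)\,\mathbf 1\{T_j<n^2/u_j^2\}.
$$

Lemma 3.1 gives $\operatorname{MSE}(\hat s)\le\mathbb E[|f|^2\sqrt T]/n$ and $c(\hat s)\le2n\,\mathbb E\sqrt T$. The estimator is unbiased when these bounds are finite.

If $f$ and $T$ are independent, then (3.5) gives $H=\sqrt{R_0}\,\mathbb E\sqrt T$, and so

$$
R_0\,(\mathbb E\sqrt T)^2\le W_{\rm nest}\le2R_0\,(\mathbb E\sqrt T)^2.
$$

Plain Monte Carlo has $W=R_0\,\mathbb ET$. Up to a factor of two, the effective costs of the model are thus $(\mathbb E\sqrt T)^2$, which can be finite when $\mathbb ET$ is not. The time limits above attain the upper bound with $\mathbb E|f|^2$ in place of $R_0$, and they do not use the distribution of $T$. For comparison, universal time limits for obtaining a single finished run lose a logarithmic factor [14].

## 5. Conclusions.

Given the current conditional mean and variance, model management needs little information about the models ahead. One running sum per input comes within a factor $2$ of the best nested unbiased algorithm. For models that report these moments by themselves, a selection based on costs comes within a factor arbitrarily close to $2e$ of the best unbiased algorithm. Both constants are optimal for causal rules.

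The sharpness results do not cover methods that learn from one input how to treat the next. The benchmarks do not include methods that choose their inputs, such as quasi-Monte Carlo methods. Guarantees that account for learning the predictions and indicators during sampling remain open.

## Appendix A. Auxiliary lemmas.

The first lemma adapts the inequalities of Wolfowitz [22] and van Trees [7].

**Lemma A.1.** *For an algorithm, let $\tau_j$ be the highest index evaluated at $z_j$, or $0$ if there is none. With the seed and the other inputs fixed, $\tau_j$ is a stopping time for the outputs at $z_j$. Let $h$ be a bounded, $\mathcal F_k$-measurable, $\mathbb R^q$-valued random variable with mean zero. Put $h_i=\mathbb E[h\mid\mathcal F_i]$ and $B=\mathbb E\langle h,f\rangle$.*

(a) *If the algorithm is unbiased, then $B^2\le\operatorname{MSE}(\hat s)\sum_j\mathbb E|h_{\tau_j}(z_j)|^2$.*

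(b) *Let $0<\delta<1$, and suppose that $\mathbb E|h_\tau|^2\le\mathbb E\sum_{i\le\tau}v_i$ for all finite stopping times $\tau$. If the algorithm pays $\boldsymbol v$ and has expected costs at most $p$ throughout $\mathcal P_\delta$, then*

$$
\sup_{\mathcal P_\delta}\operatorname{MSE}(\hat s)\ge\frac{B^2}{(1-\delta)^{-2}p+J},
$$

*where $J<\infty$ depends only on $h$ and $\delta$.*

*Proof.* Fix the seed and all inputs other than $z_j$. From $X_1(z_j),\dots,X_i(z_j)$, one can simulate the algorithm until it stops or requests a higher model at $z_j$. These outputs therefore determine the event $\{\tau_j=i\}$ and, on that event, the whole execution. This proves the first claim.

We may assume that $\hat s$ is square-integrable. Choose $a>0$ such that $|\langle\theta,h\rangle|\le\delta$ for all $\theta\in[-a,a]^q$. In case (a), use a $\delta<1$ for which the algorithm is unbiased. Let $\mathbb E_\theta$ refer to inputs with density $1+\langle\theta,h\rangle$. The mean $s(\theta)=\mathbb E_\theta f$ has $\operatorname{div}s(\theta)=B$. Under $\mathbb E_\theta$, the process

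$$
\ell_i=\frac{h_i}{1+\langle\theta,h_i\rangle},\qquad0\le i\le k,
$$

is a bounded martingale with $\ell_0=0$. Put $\Lambda=\sum_j\ell_{\tau_j}(z_j)$.

Let $V$ be an integrable vector determined by the execution, the seed, and the inputs other than $z_j$. Splitting according to the value of $\tau_j$ and using the first paragraph gives

$$
\mathbb E_\theta\langle V,\ell_{\tau_j}(z_j)\rangle=\mathbb E_\theta\langle V,\ell_k(z_j)\rangle. \tag{A.1}
$$

In particular, $\mathbb E_\theta\Lambda=0$. For $j\ne j'$, two applications of (A.1) give

$$
\mathbb E_\theta\langle\ell_{\tau_j}(z_j),\ell_{\tau_{j'}}(z_{j'})\rangle=\mathbb E_\theta\langle\ell_k(z_j),\ell_k(z_{j'})\rangle=0.
$$

The function $\psi(\theta)=\mathbb E_\theta\hat s$ is a polynomial, because there are finitely many inputs. Differentiating the product density and applying (A.1) with $V=\hat s$, we obtain

$$
\operatorname{div}\psi(\theta)=\mathbb E_\theta\langle\hat s,\Lambda\rangle,\qquad\mathbb E_\theta|\Lambda|^2=\sum_j\mathbb E_\theta|\ell_{\tau_j}(z_j)|^2. \tag{A.2}
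$$

In case (a), $\psi(\theta)=s(\theta)$. At $\theta=0$ this gives $B=\mathbb E\langle\hat s-s,\Lambda\rangle$, and the Cauchy–Schwarz inequality proves the claim.

In case (b), every finite stopping time satisfies

$$
\mathbb E_\theta|\ell_\tau|^2=\mathbb E\frac{|h_\tau|^2}{1+\langle\theta,h_\tau\rangle}\le\frac{\mathbb E\sum_{i\le\tau}v_i}{1-\delta}\le\frac{\mathbb E_\theta\sum_{i\le\tau}v_i}{(1-\delta)^2}.
$$

Hence $\mathbb E_\theta|\Lambda|^2\le(1-\delta)^{-2}p$. Let $\varphi(\theta)=\prod_{i=1}^qa^{-1}\cos^2(\pi\theta_i/2a)$, a probability density on the cube with $J=\int|\nabla\varphi|^2/\varphi=q\pi^2/a^2$. By (A.2) and integration by parts,

$$
\int\mathbb E_\theta\Big\langle\hat s-s(\theta),\,\Lambda+\frac{\nabla\varphi}{\varphi}\Big\rangle\varphi\,d\theta=\int\big(\varphi\operatorname{div}\psi+\langle\psi-s(\theta),\nabla\varphi\rangle\big)\,d\theta=B.
$$

The Cauchy–Schwarz inequality and $\mathbb E_\theta\Lambda=0$ complete the proof. ∎

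The second lemma is the lower bound for randomized online bidding [3]. We include a short proof.

**Lemma A.2.** *For every $\beta<e$ there is an $L\in\mathbb N$ with the following property. For every random finite sequence in $\{1,\dots,L\}$ that ends with $L$, there is an $x\in\{1,\dots,L\}$ such that the expected sum of the terms, up to and including the first term that is at least $x$, is at least $\beta x$.*

*Proof.* Deleting the terms that do not exceed all earlier ones can only lower these sums. We may therefore assume $0=b_0<b_1<\dots<b_r=L$, where $b_1,\dots,b_r$ is the sequence. Draw $x\in\{1,\dots,L\}$ independently, with $\mathbb P(x>b)=1/(b+1)$ for $b=0,\dots,L-1$. Then $\mathbb Ex\le1+\ln L$.

The term $b_i$ is counted exactly when $x>b_{i-1}$. For a fixed sequence, the mean of the sum is thus $\sum_i\rho_i$, where $\rho_i=b_i/(b_{i-1}+1)\ge1$. Since $b_i\ge i$,

$$
\prod_{i=1}^r\rho_i=L\prod_{i=1}^{r-1}\frac{b_i}{b_i+1}\ge\frac Lr.
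$$

With $\rho\ge e\ln\rho$, we obtain for $L\ge3$

$$
\sum_i\rho_i\ge\max\Big\{r,\ e\ln\frac Lr\Big\}\ge e\ln\frac{L}{e\ln L}.
$$

For large $L$, the right-hand side exceeds $\beta(1+\ln L)$. Averaging over the sequence shows that some value of $x$ has the stated property. ∎
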